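# How Many Spare Atoms Make Dictionary Learning Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the best dictionary of $k$ atoms for $s$-sparse representation of $N$ signals is NP-hard, already for $s=1$ and $k=2$. We ask how many atoms a polynomial-time algorithm needs in order to fit the data at least as well as this dictionary, with the same sparsity and no approximation error. For all fixed $1\le s<k$ the answer is $\Theta((\log N)^{1/s})$. The upper bound holds for arbitrary data. The lower bound assumes the Gap Exponential Time Hypothesis, and no constant number of atoms suffices unless P = NP. We also determine the price of numerical stability. If the signals have comparable norms and the $\ell_1$ norm of each code may be at most $\Lambda$ times the norm of its signal, the answer becomes $\Theta\big((\log N)^{1/s}+\log N/\log(\Lambda\log N)\big)$.

## I. Introduction

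Sparse representation in a learned dictionary goes back to Olshausen and Field [1], and methods such as K-SVD [2] have made it a standard tool. The underlying optimization problem is NP-hard [3], [4]. Razaviyayn, Tseng and Luo [3] proved this for two atoms and one nonzero coefficient per signal, building on the densest cut reduction of [5].

In practice the number of atoms is negotiable, and using more of them can help [6]. The reduction of [3] does not survive a single spare atom. Its signals are $(M,\mathbf y_v')$, where $\mathbf y'_v$ is the signed incidence vector of a vertex $v$. Their Gram matrix is $M^2\mathbf 1\mathbf 1^T$ plus the graph Laplacian. By the eigenvalue bound of [7], two atoms therefore capture energy at most $M^2N+d_1+d_2$, where $d_1,d_2$ are the two largest degrees. Three atoms capture that much: take $(1,\mathbf 0)$ and the signals of those two vertices. This raises the question of how many atoms are needed to reach the optimal value on every input.

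Earlier algorithms only approach the optimum. Bhaskara and Tai [8] obtain additive error $\epsilon\|\mathbf Y\|_F^2$ while increasing both the size and the sparsity by factors polynomial in $1/\epsilon$. Dexter et al. [9] give an approximation scheme. For $k$-means, extra centers improve the approximation ratio [10], and hardness is known for fewer than $1.1k$ centers when $k$ is part of the input [11]. We know of no earlier algorithm that reaches the optimal value with $N^{o(1)}$ atoms.

In this paper we determine the order of the required number of atoms for every fixed $s$ and $k$. For signals of comparable norms, the main regimes are as follows.

| Permitted codes | Atoms |
|---|---|
| $s=1$ nonzero | $\Theta(\log N)$ |
| $s\ge2$ nonzeros, bounded coefficients | $\Theta(\log N/\log\log N)$ |
| $s\ge 2$ nonzeros, arbitrary coefficients | $\Theta((\log N)^{1/s})$ |
| $s+1$ nonzeros | $O(1)$ |

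The explanation is that an efficient algorithm has to correct errors at about $\log N$ different scales. With $K$ atoms it can reach about $K^s$ scales, because each atom of a code can supply one digit of the exponent. This requires cancellation between large terms, and our lower bound shows that the cancellation is unavoidable.

## II. Problem Statement

Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_N]\in\mathbb Q^{n\times N}$, and fix $1\le s<k$. The optimal value of the problem studied in [3] is
$$
\mathrm{OPT}=\inf\big\{\|\mathbf Y-\mathbf A\mathbf X\|_F^2:\ \mathbf A\in\mathbb R^{n\times k},\ \|\mathbf x_i\|_0\le s\ \ \forall i\big\}.
$$
A pair $(\mathbf A,\mathbf X)$ *matches the optimum with $K$ atoms* if $\mathbf A$ has at most $K$ columns $\mathbf a_l$, every column $\mathbf x_i$ of $\mathbf X$ is $s$-sparse, and $\|\mathbf Y-\mathbf A\mathbf X\|_F^2\le \mathrm{OPT}$. It has *amplification* at most $\Lambda\in[1,\infty]$ if
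$$
\sum_l |x_{il}|\,\|\mathbf a_l\|\le\Lambda\|\mathbf y_i\|\qquad\forall i .
$$
For unit atoms, the left side is the $\ell_1$ norm of the code. A similar parameter appears in [8].

We discard zero signals and put $\Delta=\max_i\|\mathbf y_i\|/\min_i\|\mathbf y_i\|$. Our bounds are expressed through
$$
F_s(D,\Lambda)=D^{1/s}+\frac{D}{\log(\Lambda D)},\qquad F_s(D,\infty)=D^{1/s}.
$$
Logarithms are binary, $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max(t,0)$. Implied constants, and the degrees of polynomials, may depend on $s$ and $k$.

## III. Complexity Analysis

In *Gap-3SAT* with gap $\gamma$, we are given a 3-CNF formula with $m$ clauses. Either it is satisfiable (a yes-instance), or every assignment violates at least $\gamma m$ clauses (a no-instance). The PCP theorem [12] states that distinguishing the two is NP-hard for some $\gamma>0$. The Gap Exponential Time Hypothesis (Gap-ETH) [13], [14] states that, for some $\gamma,c>0$, it cannot be done in time $O(2^{cm})$. We fix a rational $\gamma\in(0,1]$ accordingly.

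**Theorem 1.** *Fix $1\le s<k$. No polynomial-time algorithm matches the optimum with $K=K(N)$ atoms and amplification at most $\Lambda=\Lambda(N)$ in any of the following cases:*

*(a) $K=O(1)$, unless* P = NP;

*(b) $K=O((\log N)^{1/s-\eta})$ for some $\eta>0$, unless* NP *has quasi-polynomial-time algorithms;*

*(c) $K=o(F_s(\log N,\Lambda))$, unless Gap-ETH fails.*

*This holds even if $\mathbf Y$ has integer entries of magnitude $\mathrm{poly}(n,N)$, $\Delta\le2\sqrt s$, and an additive error of $1$ is allowed.*

**Proof.** For a matrix $\mathbf Z$ with columns $\mathbf z_i$, define
$$
\Gamma(\mathbf Z)=\max_{\mathbf a}\sum_i\big(2\langle \mathbf a,\mathbf z_i\rangle-\|\mathbf a\|^2\big)_+
=\max_{S\neq\emptyset}\frac{\|\sum_{i\in S}\mathbf z_i\|^2}{|S|}
=\sup_{\mathbf b\ne0}\frac{\sum_i(2\langle\mathbf b,\mathbf z_i\rangle-1)_+}{\|\mathbf b\|^2}. \tag{1}
$$
The second form follows by optimizing $\mathbf a$ for a fixed set $S$ of terms, and the third by substituting $\mathbf a=\mathbf b/\|\mathbf b\|^2$. This is a $0/1$ relative of the QP-Ratio objective of [15]. We use three claims, proved in Part I of the appendix.

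**Claim 1.** *Given a Gap-3SAT instance and an integer $L\ge1$, one can compute $\mathbf Z\in\frac1{dN_0}\mathbb Z^{d\times N_0}$, with $N_0\ge2^L$ and all $\|\mathbf z_i\|\le1$, such that $\Gamma(\mathbf Z)\ge L$ for yes-instances and $\Gamma(\mathbf Z)\le1$ for no-instances. Here $d,N_0\le(2+m/L)^{O(L)}$, and the time is $(2+m/L)^{O(L)}\mathrm{poly}(m)$.*

Put $p=5sN_0L^s$, $\delta=1/N_0$, $M=2pN_0$, and
$$
\Xi=\{1\}\times\{1/p,2/p,\dots,1\}^{s-1}\subset\mathbb R^s .
$$

**Claim 2.** *For every linear map $\mathbf Q$ on $\mathbb R^s$ and every $\varepsilon\ge1/p$, at most a fraction $5s\varepsilon$ of the points $\xi\in\Xi$ satisfy $\|\mathbf Q\xi\|<\varepsilon\|\mathbf Q\|$.*

**Claim 3.** *For every matrix $\mathbf B$ with $d$ rows, $\sum_i(2\|\mathbf B^T\mathbf z_i\|-1)_+\le2\pi\,\Gamma(\mathbf Z)\|\mathbf B\|_F^2$.*

The training signals are the $N=|\Xi|N_0$ vectors $(M\xi,\mathbf z_i)$. Their norms lie in $[M,2\sqrt sM]$. If $\mathbf y=(M\xi,\mathbf z_i)$ is approximated by $\hat{\mathbf y}$, call $\|\mathbf z_i\|^2-\|\mathbf y-\hat{\mathbf y}\|^2$ its *profit*. The profit of $(\mathbf A,\mathbf X)$ is obtained by summing over $i$ and averaging over $\xi$. It equals $\|\mathbf Z\|_F^2-\|\mathbf Y-\mathbf A\mathbf X\|_F^2/|\Xi|$.

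*Yes-instances.* Let $\mathbf a$ attain (1). Use the $s+1\le k$ atoms $(\mathbf e_1,\mathbf 0),\dots,(\mathbf e_s,\mathbf 0)$ and $(M\mathbf e_1,\mathbf a)$. Since $\xi_1=1$, both $(M\xi,\mathbf 0)$ and $(M\xi,\mathbf a)$ are $s$-sparse combinations. Choosing the better one for each signal gives profit $\Gamma(\mathbf Z)\ge L$.

*No-instances.* We show that every $s$-sparse factorization with $K\le L$ atoms and amplification at most $\Lambda$ has profit at most
$$
C\min\{K^s,\ K\log(2K\Lambda)\},\qquad C=C(s)\ge1. \tag{2}
$$
Only signals with positive profit matter. Such a signal has profit at most $1$ and satisfies $\|\mathbf y-\hat{\mathbf y}\|<1$. Let $V$ be the span of the atoms in its code. There are at most $K^s$ such subspaces. Let $\mathbf Q_V\xi$ be the component of $(\xi,\mathbf 0)$ orthogonal to $V$. Since $\|(M\xi,\mathbf 0)-\hat{\mathbf y}\|<2$, we have $\|\mathbf Q_V\xi\|<2/M=\delta/p$.

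If $\|\mathbf Q_V\|>\delta$, Claim 2 shows that this can happen for at most a fraction $5s/p$ of the points $\xi$. All such subspaces together contribute at most $K^s(5s/p)N_0\le1$.

If $\|\mathbf Q_V\|\le\delta$, then $\dim V=s$, and the largest principal angle between $V$ and $\mathbb R^s\times\{\mathbf 0\}$ has sine at most $\delta$. Hence $V=\{(\mathbf h,\mathbf W\mathbf h):\mathbf h\in\mathbb R^s\}$ for a matrix $\mathbf W$ with $(1+\|\mathbf W\|^2)^{-1}\ge1-\delta^2$. With $\mathbf a=M\mathbf W\xi$,
$$
\operatorname{dist}(\mathbf y,V)^2=(\mathbf z_i-\mathbf a)^T(\mathbf I+\mathbf W\mathbf W^T)^{-1}(\mathbf z_i-\mathbf a)\ge(1-\delta^2)\|\mathbf z_i-\mathbf a\|^2 .
$$
So the profit of the signal is at most
$$
\delta^2+\big(2\langle\mathbf a,\mathbf z_i\rangle-\|\mathbf a\|^2\big)_+ . \tag{3}
$$
The terms $\delta^2$ contribute at most $1$ in total. For each pair $(V,\xi)$, the remaining terms sum to at most $\Gamma(\mathbf Z)\le1$. The total profit is thus at most $K^s+2$, which is the first bound in (2).

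For the second bound let $\Lambda<\infty$, and put $\varepsilon=1/(5sK^s)$. Then $\varepsilon\ge1/p$ and $M\varepsilon\ge2$. By Claim 2 and (3), the pairs $(V,\xi)$ with $\|\mathbf W\xi\|<\varepsilon\|\mathbf W\|$ contribute at most $2$.

Consider a signal belonging to any other pair, and write $\hat{\mathbf y}=(\hat{\mathbf h},\hat{\mathbf z})$. Normalize all atoms to unit length and write them as $(\mathbf h_l,\mathbf w_l/M)$. The amplification bound gives
$$
\hat{\mathbf z}=\sum_l\alpha_l\mathbf w_l,\qquad\sum_l|\alpha_l|\le\Lambda':=2\sqrt s\,\Lambda .
$$
Every atom in the code lies in $V$, so it satisfies $\|\mathbf w_l\|\le M\|\mathbf W\|$. Since $\hat{\mathbf z}=\mathbf W\hat{\mathbf h}$ and $\|\hat{\mathbf h}-M\xi\|<1$, it follows that
$$
\|\hat{\mathbf z}\|\ge(M\varepsilon-1)\|\mathbf W\|\ge\varepsilon\|\mathbf w_l\|/2. \tag{4}
$$

For $t\in2^{\mathbb Z}$, call atom $l$ *small* if $\|\mathbf w_l\|\le t/\Lambda'$, and *medium* if $t/\Lambda'<\|\mathbf w_l\|<4t/\varepsilon$. Form a matrix $\mathbf B_t$ from two groups of columns. The first is $3t$ times an orthonormal basis of the span of the medium $\mathbf w_l$. The second consists of the vectors $\Lambda'\mathbf w_l$ for small $l$. Each atom is medium for at most $1+\log(4\Lambda'/\varepsilon)$ values of $t$, and its contributions as a small atom form a geometric series. Therefore
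$$
\sum_t\|\mathbf B_t\|_F^2/t^2\le9K\big(1+\log(4\Lambda'/\varepsilon)\big)+\tfrac43K=O(K\log(2K\Lambda)). \tag{5}
$$

Positive profit implies $\hat{\mathbf z}\ne\mathbf 0$. Choose $t$ with $t\le\|\hat{\mathbf z}\|<2t$. By (4), the code uses only small and medium atoms. The small part of $\hat{\mathbf z}$ has norm at most $t$, so the medium part has norm at most $3t$. Each part is then $\mathbf B_t$ times a vector of norm at most $1$. Hence the profit of the signal is at most
$$
2\langle\hat{\mathbf z},\mathbf z_i\rangle-\|\hat{\mathbf z}\|^2\le\big(4\|\mathbf B_t^T\mathbf z_i\|-t^2\big)_+ .
$$
By Claim 3 applied to $2\mathbf B_t/t^2$, the right side sums over $i$ to at most $8\pi\|\mathbf B_t\|_F^2/t^2$. Summing over $t$ and using (5) proves (2).

*Choice of $L$.* Multiplying $\mathbf Y$ by $dN_0$ makes it integral and only widens the gap. A matching algorithm thus decides Gap-3SAT, even with additive error $1$, whenever $L\ge4$ and (2) is at most $L/2$. This condition also implies $K\le L$. Moreover,
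$$
L\le\log N=O(L\log(2+m/L)).
$$

For (a), take $L$ to be a large constant.

For (b), we may assume $\eta<1/s$. Take $L=\lceil(\log m)^{1/\eta}\rceil$. Then $\log N=O(L^{1+\eta})$ and $K^s=O(L^{1-\eta^2})$, and the reduction runs in quasi-polynomial time.

For (c), consider for each $N$ the larger of the two terms of $F_s$. If it is the first, then $K^s=o(\log N)$. If it is the second, then eventually $2K\le\log N$, and $K\log(2K\Lambda)=o(\log N)$. So (2) is $o(\log N)$. Take $L=\lceil\beta m\rceil$ for a fixed $\beta>0$. Then (2) is $o(m)$, and Gap-3SAT is decided in time $2^{O(\beta\log(2+1/\beta))m}$. For small $\beta$ this contradicts Gap-ETH. ∎

**Remark 1.** In a yes-instance, $\mathbf a$ is an average of columns of $\mathbf Z$, so the factorization above has amplification at most $s+1$. Theorem 1 therefore also holds when the algorithm competes only with stable factorizations.

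## IV. Algorithms

We count arithmetic operations and treat the singular value decomposition (SVD) as a primitive. Precision is discussed in Remark 3. We may assume $N>2k$, since otherwise the signals can serve as atoms. Adding zero rows, we may also assume $n>2k$.

### A. A computable lower bound

We split the leading principal components into a part that can be fitted optimally and a part that only needs a crude fit. Reducing clustering problems to principal components is standard [16], and the shrinkage below is the one used in [17].

Let $\mathbf Y=\sum_j\sigma_j\mathbf u_j\mathbf v_j^T$ be an SVD with decreasing $\sigma_j$. Put $\lambda=\sigma_{2k+1}^2$ and $E_0=\sum_{j>2k}\sigma_j^2$. Define $\mathbf g_i,\mathbf z_i\in\mathbb R^{2k}$ by
$$
g_{ij}=\sqrt{\sigma_j^2-\lambda}\;v_{ji},\qquad z_{ij}=\sqrt\lambda\;v_{ji}.
$$
Then $\|\mathbf z_i\|^2\le\lambda$ and $\sum_i\|\mathbf z_i\|^2=2k\lambda$. The linear map
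$$
\Psi(\mathbf g,\mathbf z)=\sum_{j\le2k,\ \sigma_j>0}\frac{\sqrt{\sigma_j^2-\lambda}\,g_j+\sqrt\lambda\,z_j}{\sigma_j}\,\mathbf u_j
$$
is a contraction. It sends $(\mathbf g_i,\mathbf z_i)$ to the projection of $\mathbf y_i$ onto the span of $\mathbf u_1,\dots,\mathbf u_{2k}$. Hence, for any $\hat{\mathbf g}_i$ and $\hat{\mathbf z}_i$,
$$
\sum_i\|\mathbf y_i-\Psi(\hat{\mathbf g}_i,\hat{\mathbf z}_i)\|^2\le E_0+\sum_i\|\mathbf g_i-\hat{\mathbf g}_i\|^2+\sum_i\|\mathbf z_i-\hat{\mathbf z}_i\|^2. \tag{6}
$$

Put $q=\binom ks$. Let $R$ be the minimum of $\sum_i\min_j\operatorname{dist}(\mathbf g_i,S_j)^2$ over $s$-dimensional subspaces $S_1,\dots,S_q$ of $\mathbb R^{2k}$.

This minimum can be found in polynomial time by enumeration, as in [18]. If $\mathbf P_j$ is the projector onto $S_j$, the nearest-subspace assignment is determined by the signs of the numbers $\mathbf g_i^T(\mathbf P_j-\mathbf P_{j'})\mathbf g_i$. These are $O(N)$ linear forms in a constant number of variables. We list the polynomially many faces of their hyperplane arrangement and fit each resulting partition by SVD.

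**Lemma 1.** $E:=E_0+R+k\lambda\le\mathrm{OPT}$.

**Proof.** Let $\mathbf G=[\mathbf g_1,\dots,\mathbf g_N]$. Then $\mathbf Y^T\mathbf Y\preceq\mathbf G^T\mathbf G+\lambda\mathbf I$ and $\|\mathbf Y\|_F^2=E_0+\|\mathbf G\|_F^2+2k\lambda$. For a feasible pair with $k$ atoms, let $\Pi$ be the projector onto the row space of $\mathbf X$. Its rank is at most $k$, so
$$
\|\mathbf Y-\mathbf A\mathbf X\|_F^2\ge\|\mathbf Y\|_F^2-\|\mathbf Y\Pi\|_F^2\ge E_0+k\lambda+\|\mathbf G-\mathbf G\Pi\|_F^2 .
$$
Finally, $\mathbf G\Pi=\mathbf A'\mathbf X$ for some $\mathbf A'$. Its columns lie in $q$ subspaces of dimension $s$, so the last term is at least $R$. ∎

### B. Reaching many scales with few atoms

Comparing (6) with Lemma 1, it suffices to fit the $\mathbf g_i$ optimally and each $\mathbf z_i$ with relative error $1/2$. The difficulty is that fitting $\mathbf g_i$ already uses all $s$ coefficients. The magnitude of $\mathbf z_i$ must therefore be encoded in the choice of the support.

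**Lemma 2.** *Let $0<a<b$, $D=\log(b/a)\ge2$ and $\Lambda\in[4,\infty]$. One can construct $O(F_s(D,\Lambda))$ atoms in $\mathbb R^s\times\mathbb R^{2k}$ with the following property. Whenever $a\le\|\mathbf z\|/\|\mathbf c\|_\infty\le b$, some $s$-term combination of them equals $(\mathbf c,\hat{\mathbf z})$ with $\|\hat{\mathbf z}-\mathbf z\|\le\|\mathbf z\|/2$. The norms of its terms sum to at most $C_s\sqrt\Lambda\,(\|\mathbf c\|_\infty+\|\mathbf z\|)$, where $C_s$ depends only on $s$.*

**Proof.** We repeat the construction for each possible position of the largest coordinate of $\mathbf c$. After scaling $(\mathbf c,\mathbf z)$, we may thus assume $c_s=1=\|\mathbf c\|_\infty$.

Suppose we have a set of auxiliary vectors in $\mathbb R^s$ and an interval of $J$ consecutive integers with the following property.

(∗) For each $j$ in the interval, $\mathbf c$ equals $\alpha\mathbf e_1$ plus a combination of $s-1$ auxiliary vectors, where $2^j\le\alpha\le3^s2^j$.

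Write $\lfloor\log\|\mathbf z\|\rfloor=j+J\nu$ with $j$ in the interval and $\nu\in\mathbb Z$. Then $\mathbf z/\alpha$ lies in the shell
$$
3^{-s}2^{J\nu}\le\|\mathbf w\|\le2^{J\nu+1}.
$$
Only $O(1+D/J)$ values of $\nu$ occur. Each shell has a net of mesh $3^{-s}2^{J\nu-1}$ with $O(1)$ points.

Take the atoms $(\mathbf e_1,\mathbf w)$ for all net points $\mathbf w$, and $(\mathbf h,\mathbf 0)$ for all auxiliary vectors $\mathbf h$. The net point nearest to $\mathbf z/\alpha$ gives $\hat{\mathbf z}=\alpha\mathbf w$ with $\|\hat{\mathbf z}-\mathbf z\|\le\|\mathbf z\|/2$. The sum of the norms of the terms exceeds that in (∗) by at most $\frac32\|\mathbf z\|$.

For $s=1$, (∗) holds with $J=1$ and $j=0$, giving $O(D)$ atoms. For $s\ge2$ we use two constructions.

*Case I: A chain of atoms.* Let $B\ge1$ be an integer and $J=B^{s-1}$. Expand $j\in\{0,\dots,J-1\}$ as $\sum_{l=1}^{s-1}j_lB^{l-1}$ with digits $0\le j_l<B$. Set
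$$
\theta_l=2^{1+j_lB^{l-1}},\qquad\mathbf h_l=\mathbf e_{l+1}-\theta_l\mathbf e_l\qquad(1\le l<s).
$$
As $j$ varies, only $(s-1)B$ auxiliary vectors occur. We have $\mathbf c=\alpha_1\mathbf e_1+\sum_{l<s}\alpha_{l+1}\mathbf h_l$, where
$$
\alpha_s=1,\qquad\alpha_l=c_l+\theta_l\alpha_{l+1}.
$$
Since $|c_l|\le1$ and $\theta_l\ge2$, downward induction gives
$$
1\le\alpha_{l+1}\le\tfrac12\theta_l\alpha_{l+1}\le\alpha_l\le\tfrac32\theta_l\alpha_{l+1}.
$$
Thus $2^j\le\alpha_1\le3^{s-1}2^j$, which is (∗). Every term has norm at most $3\alpha_1\le3^s2^J$.

Take the largest $B$ with $J\le\min\{D^{1-1/s},\frac12\log\Lambda\}$. Then $2^J\le\sqrt\Lambda$, and the number of atoms is
$$
O(B+D/J)=O(D^{1/s}+D/\log\Lambda).
$$

*Case II: A grid of atoms.* Let $J=\lceil\frac12\log D\rceil$, and write
$$
\mathbf c=(c_1-\theta)\mathbf e_1+\sum_{1<l<s}c_l\mathbf e_l+(\mathbf e_s+\theta\mathbf e_1),\qquad\theta\in2^{-J}\mathbb Z\cap[-3,1].
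$$
For each $-J<j\le0$, some such $\theta$ gives $c_1-\theta\in[2^j,2^{j+1}]$. So (∗) holds, with terms of norm at most $4$. The number of atoms is $O(2^J+D/J)=O(D/\log D)$.

The smaller of the two constructions has $O(F_s(D,\Lambda))$ atoms. ∎

### C. Matching the optimum

**Algorithm 1.**

1. Compute the vectors $\mathbf g_i,\mathbf z_i$, optimal subspaces $S_1,\dots,S_q$, and $E$. Set $\tau=\sqrt E/(2N)$.
2. Identify each $S_j$ with $\mathbb R^s$ through an orthonormal basis. Let $\mathbf c_i$ be the projection of $\mathbf g_i$ onto its nearest subspace.
3. If $\|\mathbf z_i\|\le\tau$, represent $(\mathbf c_i,\mathbf 0)$ in that basis.
4. Otherwise, raise the largest coordinate of $\mathbf c_i$ to absolute value at least $\tau$, obtaining $\tilde{\mathbf c}_i$. Encode $(\tilde{\mathbf c}_i,\mathbf z_i)$ by Lemma 2, using one set of atoms for each $S_j$.
5. Apply $\Psi$ to all atoms.
6. Add the signal with the largest error as one more atom, and represent it exactly.

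**Theorem 2.** *There is a constant $\Lambda_0(s)$ such that, for every $\Lambda\in[\Lambda_0,\infty]$, Algorithm 1 runs in polynomial time and matches the optimum with $O(F_s(\log(N\Delta),\Lambda))$ atoms and amplification at most $\Lambda$.*

**Proof.** *Error.* Step 4 moves $\mathbf c_i$ by at most $\tau$ within its subspace. This adds at most $\tau^2$ to its squared distance from $\mathbf g_i$. A signal in Step 3 has $\|\mathbf z_i-\hat{\mathbf z}_i\|^2\le\tau^2$. By (6), the error after Step 5 is at most
$$
E_0+R+\tfrac14\cdot2k\lambda+N\tau^2\le E+N\tau^2=\Big(1+\frac1{4N}\Big)E. \tag{7}
$$
Step 6 removes at least a fraction $1/N$ of the error. The final error is at most $(1-\frac3{4N})E\le\mathrm{OPT}$, by Lemma 1.

*Size.* We have $0\le\|\mathbf y_i\|^2-\|\mathbf c_i\|^2\le E_0+R+\lambda\le E$. In Step 4 we also have $\tau<\|\mathbf z_i\|\le\min\{\|\mathbf y_i\|,\sqrt E\}$. Hence
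$$
\|\tilde{\mathbf c}_i\|_\infty\le\|\mathbf y_i\|\le\|\mathbf c_i\|+\sqrt E\le(\sqrt s+2N)\|\tilde{\mathbf c}_i\|_\infty .
$$
So the ratios $\|\mathbf z_i\|/\|\tilde{\mathbf c}_i\|_\infty$ lie in an interval $[a,b]$ with $b/a=2N(\sqrt s+2N)\Delta$. Lemma 2 gives the stated number of atoms.

*Amplification.* The map $\Psi$ does not lengthen atoms. The amplification is therefore at most $\sqrt s$ in Step 3, at most $2C_s\sqrt\Lambda$ in Step 4, and $1$ in Step 6. Take $\Lambda_0=\max\{4,s,4C_s^2\}$. ∎

For $\Delta\le\mathrm{poly}(N)$, this meets the lower bound of Theorem 1(c) for every $\Lambda\ge\Lambda_0$. Without the amplification constraint, no assumption on $\Delta$ is needed.

**Theorem 3.** *For arbitrary $\mathbf Y$, the optimum can be matched in polynomial time with $O((\log N)^{1/s})$ atoms.*

The proof is in Part II of the appendix.

**Remark 2.** If the output may use $s+1$ nonzeros, $O(1)$ atoms suffice for arbitrary data. In Step 4, use the basis of $S_j$ together with the atoms $(\mathbf 0,\mathbf w)$, where $\mathbf w$ ranges over a $\frac12$-net of the unit sphere of $\mathbb R^{2k}$. The extra coefficient is $\|\mathbf z_i\|$, and (7) is unchanged.

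**Remark 3.** The error bounds leave a slack of order $E/N$ for rounding. If $E>0$, then $E$ is at least a nonzero squared singular value of a submatrix of $\mathbf Y$. So $\log(1/E)$ is at most polynomial in the input length, and polynomially many bits of precision suffice. If $E=0$, the signals lie in $q$ subspaces of dimension at most $s$, which can be found exactly by trying spans of signals.

## Appendix, Part I: Proofs of the Claims

**Proof of Claim 1.** The construction draws on several known ideas. We encode labels by linear forms as in [19], [20], and use a smooth clause–variable game as in [21]. We treat the game as an operator as in [22], and tensorize an operator norm as in [23]. The use of geometrically spaced densities is in the spirit of [24].

*Step 1: An operator.* Let $c$ be a real function on pairs $(C,a)$, where $C$ is a clause and $a$ is one of its at most seven satisfying assignments. Put $\|c\|^2=\mathbb E_C\sum_ac(C,a)^2$. Let $(C,v)$ be a uniformly random clause and a uniformly random variable in it. Set $g=\gamma/28$ and $\eta=g/28$.

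A random *question* $u$ is $C$ with probability $1-2\eta$, $v$ with probability $\eta$, and a symbol $*$ with probability $\eta$. Its possible *answers* are, respectively, the satisfying assignments of $C$, the two truth values, and one dummy answer. Define
$$
\Phi c(C,a)=c(C,a),\qquad
\Phi c(v,b)=\mathbb E\Big[\sum_{a:\,a_v=b}c(C,a)\,\Big|\,v\Big],\qquad
\Phi c(*)=\mathbb E_C\sum_ac(C,a).
$$
We show that, for a no-instance and $\kappa=2\eta g$,
$$
\mathbb E_u\|\Phi c(u,\cdot)\|_\infty^2\le(1-\kappa)\|c\|^2. \tag{8}
$$

The operator $\Phi$ has nonnegative entries, so we may assume $c\ge0$. Let $f(C)=\max_ac(C,a)$, attained at $a(C)$. Write $c=c'+c''$, where $c'$ keeps only the entries $(C,a(C))$. Then $\|c'\|^2=\mathbb Ef^2$ and $\|c\|^2=\|c'\|^2+\|c''\|^2$. Define a seminorm by
$$
[c]^2=\tfrac12\,\mathbb E_v\|\Phi c(v,\cdot)\|_\infty^2+\tfrac12\,\Phi c(*)^2 .
$$
The Cauchy–Schwarz inequality gives $[c'']^2\le7\|c''\|^2$.

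Let $b(v)$ maximize $\Phi c'(v,\cdot)$, and let $\chi(C,v)$ be the indicator of $a(C)_v\ne b(v)$. The assignment $b$ violates at least a fraction $\gamma$ of the clauses, so $\mathbb E\chi\ge\gamma/3$. Put $H=\mathbb E[f^2\chi]+\operatorname{Var}f$. Since $\Phi c'(v,b(v))=\mathbb E[f(1-\chi)\mid v]$, Jensen's inequality gives
$$
[c']^2\le\mathbb Ef^2-H/2 .
$$
By the triangle inequality in $L^2$,
$$
\sqrt{\gamma/3}\;\mathbb Ef\le\sqrt{\mathbb E[f^2\chi]}+\sqrt{\operatorname{Var}f}\le\sqrt{2H}.
$$
Thus $\mathbb Ef^2\le6H/\gamma+H\le7H/\gamma$, and so $[c']\le(1-g)\|c'\|$. By convexity of the square,
$$
[c]^2\le(1-g)\|c'\|^2+7\|c''\|^2/g .
$$
The left side of (8) is therefore
$$
(1-2\eta)\|c'\|^2+2\eta[c]^2\le(1-\kappa)\|c'\|^2+\tfrac12\|c''\|^2,
$$
which proves (8).

*Step 2: Tensor powers.* Now let $c$ be a function on $\ell$-tuples of pairs $(C,a)$, with the product norm. For an $\ell$-tuple $u$ of independent questions, put $\mathbf d_u=\Phi^{\otimes\ell}c(u,\cdot)$. For a no-instance,
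$$
\mathbb E_u\|\mathbf d_u\|_\infty^2\le(1-\kappa)^\ell\|c\|^2. \tag{9}
$$
To see this, write $u=(u_1,u')$, and let $c_{C,a}$ be $c$ with its first argument fixed. For fixed $u'$, put
$$
\bar c(C,a)=\|\Phi^{\otimes(\ell-1)}c_{C,a}(u',\cdot)\|_\infty .
$$
Nonnegativity of $\Phi$ gives $\|\mathbf d_u\|_\infty\le\|\Phi\bar c(u_1,\cdot)\|_\infty$. Apply (8) to $\bar c$, average over $u'$, and use induction on $\ell$.

For a yes-instance, take the $\ell$-th tensor power of the indicator function of a satisfying assignment. This function has norm $1$, and each of its vectors $\mathbf d_u$ is a standard basis vector.

Put $L_0=2048L$. Choose $\ell=O(L)$ with $\ell\ge L_0$ and $L_04^{L_0}(1-\kappa)^\ell\le1$.

*Step 3: Reducing the size.* Restrict $c$ to the space $\mathcal H$ of functions invariant under permutations of their $\ell$ arguments. Then $\|\mathbf d_u\|_\infty$ depends only on the multiset of questions in $u$. Let $U$ contain one ordering of each multiset. Let $\pi_u$ be the probability of that multiset, and put $n_u=\lfloor2|U|\pi_u\rfloor$. Then $|U|\le\sum_un_u\le2|U|$. Both $|U|$ and $d=\dim\mathcal H$ are at most
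$$
\binom{7m+\ell}{\ell}=(2+m/L)^{O(L)}.
$$
Each entry of $\mathbf d_u$ is a linear form in the values of $c$ on multisets. Its coefficients are those of a product of $\ell$ linear polynomials, so they can be computed within the stated time.

*Step 4: The vectors.* Identify the at most $7^\ell$ answers to $u$ with distinct elements of the field of order $8^\ell$. Evaluating a uniformly random polynomial of degree at most three at these elements gives four-wise independent uniform values. There are $\omega=8^{4\ell}$ such polynomials. For each $j=1,\dots,L_0$, map the values to $\{-1,0,1\}$ so that $1$ and $-1$ each have probability $4^{-j}/2$. Call the resulting random vector $\zeta^{(j)}$.

Give $\mathcal H$ the Euclidean norm
$$
\|c\|_{\mathcal H}^2=\omega\Big(2|U|\,\|c\|^2+\sum_{u\in U}n_u\|\mathbf d_u\|^2\Big).
$$
For every $u\in U$, every $j$ and every polynomial, take $n_u4^j$ copies of the vector in $\mathcal H$ that represents the functional $c\mapsto\langle\mathbf d_u,\zeta^{(j)}\rangle$. In an orthonormal basis, these vectors form a matrix $\mathbf Z'$ with $N_0$ columns, where $2^L\le N_0\le(2+m/L)^{O(L)}$. Each column has squared norm at most $7^\ell/\omega\le1$.

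For a yes-instance, the function from Step 2 has $\|c\|_{\mathcal H}^2\le4\omega|U|$. At least $\omega|U|L_0/2$ of the functionals take the value $1$ on it. By the last form in (1), $\Gamma(\mathbf Z')\ge L_0/8$.

For a no-instance, we first show that every vector $\mathbf d$ satisfies
$$
\sum_{j=1}^{L_0}4^j\,\mathbb E\big(2\langle\mathbf d,\zeta^{(j)}\rangle-1\big)_+\le14\|\mathbf d\|^2+L_04^{L_0}\|\mathbf d\|_\infty^2. \tag{10}
$$
Assume $\sigma=\|\mathbf d\|>0$, and put $\psi=\langle\mathbf d,\zeta^{(j)}\rangle$. We use
$$
(2\psi-1)_+\le\min\{2|\psi|,\ \psi^2,\ 4\psi^4\},\qquad\mathbb E\psi^2=4^{-j}\sigma^2 .
$$
The left side of (10) is thus at most $L_0\sigma^2$. This proves (10) when $\|\mathbf d\|_\infty^2\ge4^{-L_0}\sigma^2$. Otherwise, four-wise independence gives
$$
\mathbb E\psi^4\le3\cdot16^{-j}\sigma^4+4^{-j}\|\mathbf d\|_\infty^2\sigma^2\le4\cdot16^{-j}\sigma^4 .
$$
The $j$-th term of (10) is then at most $\sigma^2\min\{2t_j,16/t_j^2\}$, where $t_j=2^j/\sigma$. The terms with $t_j\le2$ sum to at most $8\sigma^2$, and the others to at most $\frac{16}3\sigma^2$. This proves (10).

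Multiply (10) for $\mathbf d_u$ by $\omega n_u$ and sum over $u$. Using $n_u\le2|U|\pi_u$, (9) and the choice of $\ell$, we obtain
$$
\sum_i\big(2\langle c,\mathbf z_i'\rangle_{\mathcal H}-1\big)_+\le\omega\Big(14\sum_un_u\|\mathbf d_u\|^2+2|U|\,\|c\|^2\Big)\le14\|c\|_{\mathcal H}^2 .
$$
Hence $\Gamma(\mathbf Z')\le14$.

*Step 5: Rounding.* By the middle form in (1), $\sqrt\Gamma$ is a norm bounded by the Frobenius norm. Let $\mathbf Z\in\frac1{dN_0}\mathbb Z^{d\times N_0}$ approximate $\mathbf Z'/8$ entrywise within $1/(dN_0)$. Then $\|\mathbf Z-\mathbf Z'/8\|_F\le1/2$, and the columns of $\mathbf Z$ have norm at most $1$. For a no-instance, $\sqrt{\Gamma(\mathbf Z)}\le\sqrt{14}/8+1/2<1$. For a yes-instance, $\sqrt{\Gamma(\mathbf Z)}\ge2\sqrt L-1/2\ge\sqrt L$. ∎

**Proof of Claim 2.** We may assume $\mathbf Q\ne0$ and $\varepsilon\le1/5$. Let $\nu$ be a top unit right singular vector of $\mathbf Q$. The event in the claim implies $|\langle\nu,\xi\rangle|<\varepsilon$.

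Suppose $|\nu_l|\ge1/(2s)$ for some $l\ge2$. Once the other coordinates are fixed, the event confines $\xi_l$ to an interval of length at most $4s\varepsilon$. Its probability is at most $4s\varepsilon+1/p\le5s\varepsilon$.

Otherwise $\sum_{l\ge2}|\nu_l|<1/2$, so $|\nu_1|>\sqrt3/2$. Then $|\langle\nu,\xi\rangle|>(\sqrt3-1)/2>\varepsilon$ for every $\xi\in\Xi$. ∎

**Proof of Claim 3.** Let $\mathbf b=\sqrt{2\pi}\,\mathbf B\mathbf g$, where $\mathbf g$ is a standard Gaussian vector. Restricting to the event $\langle\mathbf b,\mathbf z_i\rangle>0$ gives
$$
\mathbb E(2\langle\mathbf b,\mathbf z_i\rangle-1)_+\ge2\|\mathbf B^T\mathbf z_i\|-\tfrac12 .
$$
This expectation is also nonnegative, so it is at least $(2\|\mathbf B^T\mathbf z_i\|-1)_+$. Sum over $i$, apply the last form in (1), and use $\mathbb E\|\mathbf b\|^2=2\pi\|\mathbf B\|_F^2$. ∎

## Appendix, Part II: Signals of Arbitrary Norms

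**Proof of Theorem 3.** We may assume that $N$ exceeds a large constant. We construct polynomially many candidates and return the best.

The first candidate treats every signal as in Step 3 of Algorithm 1. It has $qs$ atoms and, by (6), error at most $E_0+R+2k\lambda\le2E$. It therefore remains to treat the case $0<E\le\mathrm{OPT}<2E$. Put $\rho=2\sqrt E$, so that $\rho^2\le4\,\mathrm{OPT}$.

*Choosing representatives.* For the analysis, fix a feasible pair with $k$ atoms and error $R^*\le(1+N^{-2})\mathrm{OPT}\le\rho^2$. Divide the signals into $q$ groups according to a set of $s$ atoms containing their support. Write $\mathbf y_i=\mathbf p_i+\mathbf n_i$, where $\mathbf p_i$ is the projection onto the span of those atoms. Then $\sum_i\|\mathbf n_i\|^2\le R^*$.

In group $j$, choose signals whose projections form a basis of maximum volume for the span of the group's projections, that is, a barycentric spanner [25]. Let $\mathbf B_j\in\mathbb R^{n\times s}$ contain these signals, padded with zero columns. By Cramer's rule, every signal in the group has a vector $\beta$ with
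$$
\|\beta\|_\infty\le1,\qquad\|\mathbf y_i-\mathbf B_j\beta\|\le\|\mathbf n_i\|+s\rho\|\beta\|_\infty. \tag{11}
$$

The algorithm tries all of the at most $(N+1)^{qs}$ choices of $\mathbf B_1,\dots,\mathbf B_q$. For each choice, it places signal $i$ in class $I_j$ for the first $j$, if any, such that some $\beta_i$ satisfies
$$
N^{-3}\le\|\beta_i\|_\infty\le1,\qquad\|\mathbf y_i-\mathbf B_j\beta_i\|\le(s+1)\rho. \tag{12}
$$
This test consists of $2s$ convex quadratic programs in $s$ variables.

A signal in no class is projected onto the nearest of the ranges of the $\mathbf B_j$, whose columns we include as atoms. For the correct choice, its vector in (11) has $\|\beta\|_\infty<N^{-3}$. Its squared error is then at most $\|\mathbf n_i\|^2+3s^2\rho^2N^{-3}$.

*Encoding a class.* A class with at most $2k$ signals is represented exactly. On any other class $I_j$, run Steps 1–5 of Algorithm 1 with $\Lambda=\infty$, $\tau=\rho N^{-2}$, and the following change of basis.

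For the signals assigned to one of the $q$ subspaces, we have $\mathbf c_i=\mathbf P\mathbf y_i$ for a fixed contraction $\mathbf P$. Choose the orthonormal basis of that subspace so that $\mathbf P\mathbf B_j=\operatorname{diag}(t_1,\dots,t_s)\,\mathbf O$, with $t_l\ge0$ and $\mathbf O$ orthogonal. By (12),
$$
|c_{il}-t_l(\mathbf O\beta_i)_l|\le(s+1)\rho .
$$
In Step 4, raise *every* coordinate to absolute value at least $\tau$. This adds at most $s\tau^2$ to the squared error, and $|\tilde c_{il}|=O(t_l+\rho)$ for all $l$. For some $l$ we have $|(\mathbf O\beta_i)_l|\ge N^{-3}/\sqrt s$, and for this $l$,
$$
|\tilde c_{il}|\ge\max\big\{t_lN^{-3}/\sqrt s-(s+1)\rho,\ \rho N^{-2}\big\}=\Omega(N^{-5})(t_l+\rho).
$$
The last estimate uses the first term if $t_l\ge2\sqrt s(s+1)\rho N^3$, and the second term otherwise.

Now multiply the $l$-th basis vector by $t_l+\rho$. In the new coordinates, $\|\tilde{\mathbf c}_i\|_\infty$ lies between $\Omega(N^{-5})$ and $O(1)$. Also $\tau<\|\mathbf z_i\|\le\rho$, because passing to a submatrix does not increase $\lambda$. Lemma 2 reproduces $\tilde{\mathbf c}_i$ exactly in any basis, and it now applies with $D=O(\log N)$. So the class needs $O((\log N)^{1/s})$ atoms.

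*Total error.* As in (7), the error on the class is at most $E_j+s|I_j|\tau^2$, where $E_j$ is the bound of Lemma 1 for that class. The fixed dictionary is feasible for the class, so $E_j\le\sum_{i\in I_j}\|\mathbf n_i\|^2$. For the correct choice of the $\mathbf B_j$, the total error is therefore at most
$$
R^*+3s^2\rho^2N^{-2}+s\rho^2N^{-3}=(1+O(N^{-2}))\,\mathrm{OPT}.
$$
One application of Step 6 multiplies this by at most $1-1/N$, which brings it below $\mathrm{OPT}$. ∎
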